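# HOW MUCH CAN GREEDY COLUMN GENERATION BE IMPROVED? ORACLE BOUNDS FOR UNIT-COST COVERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We consider unit-cost covering problems with m rows and column sums at most d. Columns are available only through an oracle that solves the subproblem of the Greedy algorithm within a factor α. For fixed α, d and s ≥ 1, a linear program in d variables defines a number λ_s. We prove that no algorithm, even a randomized one, achieves a ratio below λ_s with o(m^{s+1}) oracle calls. With O(m^s) calls, every ratio above λ_s is achievable for the linear relaxation, and for the integer problem when demands are large. When all demands are 1, the lower bound is matched within an additive constant depending only on α, if computing time is unrestricted. For α = 1 and s = 1, the threshold is H(d) − 0.7965… + o(1) as d grows.*

Keywords: covering problems; greedy heuristics; column generation; oracle complexity; lower bounds.

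## 1. INTRODUCTION

This paper deals with the unit-cost covering problem

$$\text{minimize } \sum_j x_j \quad \text{s.t.}\quad Ax\ge b,\quad x\in \mathbf Z_+^n, \tag{P}$$

where $A\in\mathbf Z_+^{m\times n}$ has no zero row, $b$ is a positive integer vector, $a_{ij}\le b_i$, and every column $A_j$ has sum at most $d$. Let $z^*$ be the optimal value of (P) and $z_{LP}$ that of its linear relaxation. We write $|a|$ for the sum of the entries of $a$, $a\wedge\beta$ for the componentwise minimum, and $H(d)=1+1/2+\dots+1/d$.

When the columns are too numerous to be listed, the Greedy algorithm of Johnson [14], Lovász [16], Chvátal [1] and Dobson [5] has to generate them. Simon [19] and Crama and van de Klundert [2] allowed this to be done approximately. We treat their subroutine as an *oracle*. A *call* submits an integer vector $\beta$ with $0\le\beta\le b$ and receives a column $a$ of $A$ such that

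$$\alpha\,|a\wedge\beta|\ \ge\ \max_j |A_j\wedge\beta|, \tag{1}$$

where $\alpha\ge1$. An algorithm knows $m,b,d,\alpha$, makes any calls it likes, and builds its solution from the columns received. Its worst-case ratio is taken over all instances and all oracles satisfying (1).

The αGreedy algorithm of [2] always submits the residual demand. With arbitrary costs its ratio is $\alpha H(d)$, and further calls cannot help: in the worst-case instance of [2], a column covering a single row is an admissible answer to every call. For unit costs and $b=(1,\dots,1)$, Theorem 2 of [2] gives the ratio

$$\alpha H(\lceil d/\alpha\rceil)+d/\lceil d/\alpha\rceil-\alpha, \tag{2}$$

which αGreedy attains for integer $\alpha$. We ask how much better another algorithm can do with the same oracle, and how many calls it needs.

The answer is given by a small linear program. Let $k_u=\lceil u/\alpha\rceil$. For an integer $s\ge0$, put

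$$F_u(y)=\sum_{h=0}^{k_u-1}y_{u-\min(h,s)}\qquad(u=1,\dots,d),$$

$$\lambda_s=\max\Big\{\sum_{t=1}^d y_t\ \Big|\ y_1\ge\dots\ge y_d\ge0,\ \ F_u(y)\le1\ \text{ for all } u\Big\}. \tag{3}$$

Then $\lambda_0\ge\lambda_1\ge\dots\ge1$. The first term is $\lambda_0=\sum_u1/k_u$, which equals (2) for integer $\alpha$.

Fix $\alpha$, $d$ and $s\ge1$. In Section 2 we come arbitrarily close to $\lambda_s$ with $O(m^s)$ calls, for the linear relaxation and for (P) with large demands (Theorem 1). Section 3 contains our main result: any fixed improvement on $\lambda_s$ requires $\Omega(m^{s+1})$ calls, whether demands are large or small (Theorem 2). For large demands the optimal ratio is thus a step function of the exponent of the number of calls, and it can drop only at integers.

In Section 4 we evaluate $\lambda_s$ (Theorem 3). With $\kappa=1/\ln\frac{\alpha}{\alpha-1}$, and $\kappa=0$ for $\alpha=1$, we obtain

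$$\lambda_s=\alpha\ln(d/s)+\kappa\ln s+O_\alpha(1)\qquad(1\le s\le d). \tag{4}$$

The gain over (2) is therefore $(\alpha-\kappa)\ln s+O_\alpha(1)$, where $1/2<\alpha-\kappa\le1$. Section 5 treats $b=(1,\dots,1)$. We do not find the exact optimal ratio there, but we show that it also satisfies (4) when only calls are counted (Theorem 4). In that case a lower bound of $\alpha\ln(d/s)-O_\alpha(\ln\ln d)$ holds even if the oracle accepts arbitrary row weights (Theorem 5).

For explicitly given set covering instances, Greedy was improved by Goldschmidt, Hochbaum and Yu [12], Duh and Fürer [7], and Fürer and Yu [11], among others. Feige [9] and Trevisan [20] proved conditional lower bounds, the latter equal to $\ln d-O(\ln\ln d)$, and Nisan [17] proved a logarithmic lower bound in a communication model. Our bounds concern the oracle (1) and need no complexity assumption. Klein and Young [15] and Diakonikolas and Kornowski [4] count the calls to other oracles needed to solve linear programs almost exactly. With the oracle (1), Theorem 2 shows that this can be impossible. The obstacle is the gap between 0-1 weights and general weights. It also underlies work on the Hall ratio of graphs (see Dvořák, Ossona de Mendez and Wu [8]), and it can be overcome for special structures such as matroid intersection (Dudeja and Grilnberger [6]). To our knowledge, the trade-off (3) is new, even for $\alpha=1$.

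## 2. AN ALGORITHM AND ITS WORST-CASE RATIO

In this section we give an algorithm whose ratio approaches $\lambda_s$. It uses exponential row weights, as in Plotkin, Shmoys and Tardos [18], and threshold phases, as in Fleischer [10]. The weights cannot be passed to the oracle. Instead, each call consists of all rows above some weight, together with at most $s$ further units of demand.

Let $0<\varepsilon\le1$, and set

$$\eta=\varepsilon/3,\quad\gamma=1-\eta,\quad K=\lceil(1+\ln d)/\eta^2\rceil,\quad J=K+\lceil(\ln d)/\eta\rceil,\quad\tau_p=d\gamma^p .$$

Let $\omega(v)=\gamma^{\lfloor v\rfloor}$ for $0\le v<K$, and $\omega(v)=0$ for $v\ge K$. The algorithm maintains a real vector $x\ge0$. The *weight* of row $i$ is always $w_i=\omega((Ax)_i/b_i)$, so weights never increase. For an integer $h$ and an integer vector $T$ with $0\le T\le b$, define $\beta(h,T)$ from the current weights by

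$$\beta_i(h,T)=b_i\ \text{ if } w_i\ge\gamma^h,\qquad \beta_i(h,T)=T_i\ \text{ otherwise.}$$

ALGORITHM 1

```
x := 0
for p = 1, ..., J do
  for all h in {0, ..., K-1} and all integer T with 0 ≤ T ≤ b, |T| ≤ s do
  begin
    a := answer to the call β(h,T)
    while w·a > τ_p do
    begin
      increase the variable of column a until some weight changes
      a := answer to the call β(h,T)
    end
  end
return x/K.
```

**THEOREM 1:** *Let $s\ge1$. Algorithm 1 makes $O(\varepsilon^{-4}\ln^2(2d)\,(m+1)^s)$ calls and returns a solution of the linear relaxation of value at most $(1+\varepsilon)\lambda_s z_{LP}$. Without further calls, one obtains a solution of (P) of value at most $(1+\varepsilon)\lambda_s z_{LP}+m$. If the average demand $|b|/m$ is at least $d/\varepsilon$, this value is at most $(1+2\varepsilon)\lambda_s z^*$.*

*Proof of Theorem 1:* The proof rests on the following lemma.

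**LEMMA 1:** *At the end of phase $p$, we have $w\cdot A_j\le\lambda_s\tau_p$ for every column $j$, and $w_i\le\tau_p$ for every row $i$.*

*Proof:* Regard $A_j$ as a collection of units, $a_{ij}$ of which lie in row $i$ and have weight $w_i$. List their weights as $v_1\ge\dots\ge v_d$, completing the list with zeros. We claim that $F_u(v)\le\tau_p$ for all $u$. Then $v/\tau_p$ is feasible in (3), which gives the first assertion. The second follows because $F_1(v)=v_1$ and every row meets some column.

We use induction on $u$. Suppose first that $v_u=0$. If $u=1$, there is nothing to prove. If $u>1$, the term $h=0$ of $F_u(v)$ vanishes, and each term $h\ge1$ is at most the term $h-1$ of $F_{u-1}(v)$, which exists since $k_u\le k_{u-1}+1$. Hence $F_u(v)\le F_{u-1}(v)$.

Suppose now that $v_u>0$. Let $g=\min(s,k_u-1)$ and $t=u-g$, so that

$$F_u(v)=(k_u-g)v_t+v_{t+1}+\dots+v_u .$$

Write $v_t=\gamma^h$, and let $T$ count the units numbered $t+1,\dots,u$. Consider the last call $\beta=\beta(h,T)$ made for this pair in phase $p$. Let $a$ be its answer, and let $w'\ge w$ be the weights at that time. Then $w'\cdot a\le\tau_p$.

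A row with $w'_i\ge v_t$ has $\beta_i=b_i\ge a_{ij}$. Any other row contains none of the first $t$ units and has $\beta_i=T_i$. Thus $|A_j\wedge\beta|\ge u$, and (1) gives $|a\wedge\beta|\ge k_u$.

Take $k_u$ units of $a\wedge\beta$. Those whose $w'$-weight is below $v_t$ correspond to distinct units of $T$. Since $w'\ge w$ and $v_{t+1},\dots,v_u\le v_t$, the chosen units have total $w'$-weight at least $(k_u-g)v_t+v_{t+1}+\dots+v_u$. Therefore $F_u(v)\le w'\cdot a\le\tau_p$. ■

Since $\tau_J\le\gamma^K$, Lemma 1 shows that all weights vanish after phase $J$. So $x/K$ is feasible. To bound its value, let

$$\Phi=\sum_i b_i\int_{(Ax)_i/b_i}^{\infty}\omega(v)\,dv\ \le\ \frac{w\cdot b}{\eta},$$

and let $\Phi_p$ be the value of $\Phi$ after phase $p$. By Lemma 1 and weak duality,

$$\Phi_p\le\lambda_s\tau_p\,z_{LP}/\eta .$$

This also holds for the initial value $\Phi_0$, since all column sums are at most $d=\tau_0$.

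Increasing a variable by $\delta$ in phase $p$ decreases $\Phi$ by $\delta\,w\cdot a\ge\delta\tau_p$. Summing by parts, we get

$$\sum_jx_j\le\sum_{p=1}^J\frac{\Phi_{p-1}-\Phi_p}{\tau_p}\le\frac{\Phi_0}{\tau_1}+\sum_{p=1}^{J-1}\Phi_p\Big(\frac1{\tau_{p+1}}-\frac1{\tau_p}\Big)\le\frac{\lambda_sz_{LP}}{\gamma}\Big(\frac1\eta+J-1\Big).$$

Now $1/\eta+J-1\le(1+\eta)K$ and $(1+\eta)/\gamma\le1+\varepsilon$, which gives the bound for $x/K$.

Weights change at most $mK$ times, and there are at most $(m+1)^s$ vectors $T$. The number of calls is thus at most $mK+JK(m+1)^s$, with $J\le2K$.

Finally, take a basic optimal solution of the relaxation restricted to the columns received. It has at most $m$ positive entries, so rounding up adds at most $m$. If $|b|/m\ge d/\varepsilon$, then $m\le\varepsilon|b|/d\le\varepsilon z_{LP}$. ■

## 3. A LOWER BOUND FOR ALL ALGORITHMS

We now show that $\lambda_s$ cannot be improved until the number of calls grows by another factor of order $m$. Hiding the good solutions from an oracle algorithm is a classical method (see Jensen and Korte [13]). Here the concealing columns are built from an optimal solution of (3).

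**THEOREM 2:** *Let $s,N,B$ be positive integers, let $0<\varepsilon<1$, and put $m=Nd$. Consider any algorithm, possibly randomized, which makes at most*

$$\frac\varepsilon2\Big(\frac{m}{e\,d^2}\Big)^{s+1} \tag{5}$$

*calls. There are a 0-1 instance with $m$ rows, $b=(B,\dots,B)$ and $z^*=z_{LP}$, and an oracle for it, with the following property. With probability at least $1-2^{-\varepsilon N}$, every solution built from the columns received, even a fractional one, has value at least $(1-\varepsilon)\lambda_sz^*$.*

*If $s\ge\lceil d/\alpha\rceil-1$, the bound $\lambda_sz^*$ holds for any number of calls.*

*Proof of Theorem 2:* Let $y$ be optimal in (3). Divide the rows into *levels* $1,\dots,d$ of $N$ rows each, and give each row of level $t$ the *length* $y_t$. We identify 0-1 columns with sets of rows. A *transversal* is a set with one row from each level. The instance has two kinds of columns.

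- The *public* columns are all sets of at most $d$ rows with total length at most 1. They include all singletons, since $y_1=F_1(y)\le1$.
- The *hidden* columns are $N$ transversals which partition the rows. This partition is chosen uniformly at random.

The total demand is $NdB$, so $z_{LP}\ge NB$. The hidden columns show that $z^*=z_{LP}=NB$.

For 0-1 columns, a call matters only through its support $U$. Fix an order of the rows by decreasing level, so that short rows come first. Let $D(U)$ be the longest initial segment of $U$ that is a public column. No public column contains more rows of $U$. If $D(U)=U$ or $|D(U)|=d$, put $L(U)=\emptyset$. Otherwise let $L(U)$ consist of $D(U)$ and the next row of $U$. In that case $L(U)$ has at most $d$ rows and length greater than 1.

**LEMMA 2:** *If a transversal $S$ satisfies $|S\cap U|>\alpha|D(U)|$, then $|S\cap L(U)|\ge s+1$ and $s<k_d-1$.*

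*Proof:* Let $j=|D(U)|$. The hypothesis excludes $D(U)=U$ and $j=d$, so $|L(U)|=j+1$. Let $t$ be the level of the last row of $L(U)$, and let $g$ be the number of rows of $S\cap U$ with level greater than $t$. These $g$ rows lie in $D(U)$, so $g\le j$.

Put $u=t+g$. As $S$ is a transversal, $d\ge u\ge|S\cap U|>\alpha j$. Hence $k_u\ge j+1>g$.

The $g$ rows have distinct levels greater than $t$, so their total length is at most $y_{t+1}+\dots+y_u$. Every other row of $L(U)$ has length at most $y_t$. Therefore

$$1<y_{t+1}+\dots+y_u+(k_u-g)y_t=\sum_{h=0}^{k_u-1}y_{u-\min(h,g)} .$$

If $g\le s$, the right-hand side would be at most $F_u(y)\le1$. So $s<g\le k_u-1\le k_d-1$, and both assertions follow. ■

Our oracle returns $D(U)$ whenever this satisfies (1). Otherwise it returns the lexicographically first hidden column $S$ maximizing $|S\cap U|$, which is then a best column overall.

A *test* submits a set of $s+1$ rows. It reveals the hidden column containing this set, or reports that there is none. By Lemma 2, testing all $(s+1)$-subsets of $L(U)$ reveals every hidden column that makes $D(U)$ inadmissible. Thus each call can be simulated by at most $d^{s+1}$ tests, and the only hidden columns returned are revealed ones.

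**LEMMA 3:** *Let $1\le r\le N$. An adaptive strategy making at most $q$ tests reveals $r$ or more hidden columns with probability at most $\binom qr(e/N)^{rs}$.*

*Proof:* By fixing its random choices, we may assume that the strategy is deterministic. Call a test a success if it reveals a new column. Fix the times of the first $r$ successes, which can be done in at most $\binom qr$ ways. Let $S_1,\dots,S_r$ be the columns revealed at these times.

The outcome of an unsuccessful test is determined by the columns revealed before it. Hence the set submitted at the $i$-th success is determined by the fixed times and by $S_1,\dots,S_{i-1}$. The transversal $S_i$ contains this set and avoids the earlier columns, which leaves at most $(N-i+1)^{d-s-1}$ possibilities for it.

Any $r$ given disjoint transversals are all hidden with probability $\prod_{i=1}^r(N-i+1)^{-(d-1)}$. So the fixed times occur with probability at most $\prod_{i=1}^r(N-i+1)^{-s}$. This is at most $(e/N)^{rs}$, because the geometric mean of $N,\dots,N-r+1$ is at least $(N!)^{1/N}\ge N/e$. ■

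By (5), the algorithm is simulated with $q\le(\varepsilon/2)(N/e)^{s+1}$ tests. For $r=\lceil\varepsilon N\rceil$, the bound of Lemma 3 is at most

$$\Big(\frac{eq}{r}\Big(\frac eN\Big)^s\Big)^r\le2^{-r}.$$

By averaging, we can fix the hidden partition so that the algorithm receives fewer than $\varepsilon N$ non-public columns with probability at least $1-2^{-\varepsilon N}$.

In that event, change to zero the lengths of all rows in these columns. Every column received now has length at most 1, and the total length of all rows is at least $(1-\varepsilon)N\lambda_s$. By weak duality, every solution built from the columns received has value at least $(1-\varepsilon)\lambda_sNB$.

If $s\ge k_d-1$, Lemma 2 shows that the oracle always returns $D(U)$. No length has to be changed, and the bound is $\lambda_sNB$. ■

For fixed $\alpha$, $d$ and $s\ge1$, Theorems 1 and 2 show that the infimum of the ratios achievable for the linear relaxation is $\lambda_s$, both with $O(m^s)$ calls and with $o(m^{s+1})$ calls. The same holds for (P) in the limit of large demands.

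## 4. THE VALUE OF THE OPTIMAL RATIO

We estimate $\lambda_s$ for every $\alpha$, and we solve (3) when the oracle is exact.

**THEOREM 3:** *(i) Formula (4) holds for every $\alpha\ge1$, uniformly in $1\le s\le d$.*

*(ii) Let $\alpha=1$ and $1\le s<d$. Then $\lambda_s=Y_1$, where $Y_t=(d-t+1)/d$ for $d-s\le t\le d$, and*

$$tY_t=1+(t-1)Y_{t+1}+Y_{t+s+1}\qquad(1\le t<d-s). \tag{6}$$

*(iii) Let $\alpha=1$, fix $s\ge1$, and put $f(x)=\exp\big(-\sum_{j=1}^s(1-x^j)/j\big)$. As $d\to\infty$,*

$$\lambda_s=H(d)-\int_0^1\frac{1-f(x)}{1-x}\,dx+o(1).$$

*Proof of Theorem 3:* (i) Let $y$ be feasible. Then $y_u\le1/k_u\le\alpha/u$, so $\sum_{u>s}y_u\le\alpha\ln(d/s)$. For $u\le s$, the constraint $F_u(y)\le1$ reads $y_{u-k_u+1}+\dots+y_u\le1$. Since $u-k_u\le(1-1/\alpha)u$, the map $u\mapsto u-k_u$ leads from $s$ to 0 in at most $1+\kappa\ln s$ steps. Hence

$$\lambda_s\le\alpha\ln(d/s)+\kappa\ln s+1 .$$

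For the reverse inequality with $\alpha=1$, the vector $y_t=1/(t+s)$ is feasible and has sum at least $\ln(d/s)-\ln2$. For $\alpha>1$, let $C=\alpha(\alpha+2)/\kappa$. Since $\kappa\le\alpha$, we have $C\ge\alpha+2$. Put

$$y_t=\frac{\kappa}{t+\alpha}\quad(t\le s),\qquad y_t=\frac{\alpha}{t+Cs}\quad(t>s).$$

For $t\le2s$ we have $\alpha(t+\alpha)\le\kappa Cs$, and so $y_t\le\kappa/(t+\alpha)$. In particular $y$ is nonincreasing. Using $k_u\le(u+\alpha)/\alpha$, we find

$$F_u(y)\le\sum_{t=u-k_u+1}^uy_t\le\kappa\ln\frac{u+\alpha}{u+\alpha-k_u}\le1\qquad(u\le2s),$$

$$F_u(y)\le k_u\,y_{u-s}\le\frac{u+\alpha}{u-s+Cs}\le1\qquad(u>2s).$$

Thus $y$ is feasible, and its sum is at least $\kappa\ln s+\alpha\ln(d/s)-O_\alpha(1)$.

(ii) For $\alpha=1$, the constraints $F_{t+s}(y)\le1$ read

$$G_t(y):=ty_t+y_{t+1}+\dots+y_{t+s}\le1\qquad(1\le t\le d-s).$$

The constraints with $u\le s$ follow from $G_1(y)\le1$. Let $y$ be feasible, and let $X_t=y_t+\dots+y_d$.

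The expression $G_{d-s}(y)$ is a sum of $d$ terms, counted with multiplicity. For $t\ge d-s$, the $d-t+1$ smallest of them add up to $X_t$, so $X_t\le Y_t$. For $t<d-s$, the constraint $G_t(y)\le1$ says that $tX_t\le1+(t-1)X_{t+1}+X_{t+s+1}$. Backward induction gives $X_1\le Y_1$.

Equality holds if we take $y_{d-s}=\dots=y_d=1/d$ and determine the other entries by $G_t(y)=1$. This vector is positive and nonincreasing by backward induction, because $G_t(y)=G_{t+1}(y)$ amounts to $t(y_t-y_{t+1})=y_{t+s+1}$.

(iii) Let $\zeta_t=\int_0^1x^{t-1}f(x)\,dx$, so that $0\le\zeta_t\le1/t$. We have $f(1)=1$ and $f'=(1+x+\dots+x^{s-1})f$. Integration by parts therefore gives $G_t(\zeta)=1$, and the sums $Z_t=\zeta_t+\dots+\zeta_d$ satisfy (6).

For $t<d-s$, it follows that $Y_t-Z_t$ is a convex combination of two later differences. For $t\ge d-s$, we have $|Y_t-Z_t|\le(s+1)/(d-s)$. Hence $\lambda_s=Z_1+o(1)$. Finally,

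$$Z_1=H(d)-\int_0^1(1-x^d)\,\frac{1-f(x)}{1-x}\,dx,$$

and $(1-f(x))/(1-x)$ is bounded on $[0,1)$. ■

For $s=1$, the integral in (iii) is $\int_0^1(1-e^{-v})\,dv/v=0.7965\ldots$ The first values of $\lambda_s$ for $\alpha=1$ are as follows.

| $d$ | $\lambda_0$ (Greedy) | $\lambda_1$ | $\lambda_2$ | $\lambda_3$ | $\lambda_4$ |
|---|---|---|---|---|---|
| 3 | 11/6 | 4/3 | 1 | 1 | 1 |
| 4 | 25/12 | 3/2 | 5/4 | 1 | 1 |
| 5 | 137/60 | 5/3 | 7/5 | 6/5 | 1 |
| 6 | 49/20 | 65/36 | 3/2 | 4/3 | 7/6 |

For example, take $d=3$, an exact oracle and large demands. A linear number of calls brings the ratio down to $4/3+\varepsilon$. Any fixed ratio below $4/3$ needs a quadratic number of calls, and a quadratic number already gives $1+\varepsilon$.

## 5. APPLICATIONS TO SET COVERING

We finish with the Unweighted Set Covering Problem, where $b=(1,\dots,1)$. Theorem 2 applies to it directly, but the rounding term in Theorem 1 is too large. To match the lower bound within a constant, we stop αGreedy early and finish by exact optimization. This device is borrowed from Goldschmidt, Hochbaum and Yu [12]; see also Cygan, Kowalik and Wykurz [3].

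**THEOREM 4:** *Fix $\alpha$ and $1\le s\le d$, and let computing time be unrestricted. For the Unweighted Set Covering Problem, the best ratio achievable with $O(m^s)$ calls is $\alpha\ln(d/s)+\kappa\ln s+O_\alpha(1)$. The same is true with $o(m^{s+1})$ calls.*

*Proof:* The lower bound follows from Theorems 2 and 3. For the upper bound, partition the rows into $z^*$ parts, each contained in a column.

First run αGreedy as long as the answer covers at least $s/\alpha$ new rows. Share the cost of each chosen column equally among its new rows. A row covered while its part has $u$ uncovered rows pays at most $\alpha/\max(u,s)$. So each part pays at most

$$\sum_{u=1}^d\frac{\alpha}{\max(u,s)}\le\alpha+\alpha\ln(d/s).$$

When this stage ends, (1) shows that each part has fewer than $s$ uncovered rows. Submit every set of at most $s$ uncovered rows, and compute a smallest cover of the uncovered rows by the answers. For each subset of the remainder of a part, some answer covers at least a fraction $1/\alpha$ of it. Hence at most $1+\kappa\ln s$ answers cover this remainder.

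The ratio is therefore at most $\alpha\ln(d/s)+\kappa\ln s+\alpha+1$, and the number of calls is $O(m^s)$. ■

The subroutine may also be stronger than (1). A *pricing oracle* accepts any $w\in\mathbb R_+^m$ and returns a column $a$ with $\alpha\,w\cdot a\ge\max_jw\cdot A_j$. For set covering, the term $\alpha\ln(d/s)$ remains necessary with such an oracle.

**THEOREM 5:** *Fix $\alpha$, $d\ge3$ and $1\le s\le d$. Every algorithm for the Unweighted Set Covering Problem which makes $o(m^{s+1})$ calls to a pricing oracle has worst-case (expected) ratio at least $\alpha\ln(d/s)-O_\alpha(\ln\ln d)$.*

*Proof:* Put

$$\ell=\lceil\ln d\rceil,\quad M=4\ell^4,\quad R=s\ell^4,\quad g=\lfloor d/(2R)\rfloor,\quad d'=\lfloor\alpha s\ell^2(\ell-1)\rfloor .$$

We may assume that $\ell\ge\alpha$ and $g\ge eM$, since otherwise the claim is trivial. Let $\nu=(\ell-1)\ln(g/M)$, so that $0<\nu\le\ell^2$.

We replace the rows of Section 3 by copies of the standard random example with a large integrality gap. A *block* is a set of $g$ rows with $M$ subsets, called *pieces*, such that:

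(a) each row lies in at least a fraction $(\ell-1)/\ell^2$ of the pieces;

(b) more than $\nu$ pieces are needed to cover the block.

To see that a block exists, put each row in each piece independently with probability $1/\ell$. By Chernoff's bound, (a) fails with probability at most $g\,e^{-M/(2\ell^3)}\le1/d$. A given family of at most $\nu$ pieces covers the block with probability at most $\exp(-g(1-1/\ell)^\nu)\le e^{-M}$. So (b) fails with probability at most $(2/e)^M$, and the two failure probabilities add up to less than 1.

Take $d'$ levels of $N$ blocks each, with $N\to\infty$. The hidden columns are $N$ transversals of blocks, forming a uniformly random partition. The public columns are all unions of at most $s$ blocks and at most $R$ pieces. Every column has at most $2Rg\le d$ rows, and $z^*\le N$.

Given $w$, order the blocks by decreasing weight. Let $W$ be the total weight of the first $s$ blocks, and let $\theta$ be the weight of block number $s+R$. Take the first $s$ blocks and the heaviest piece of each of the next $R$. By (a), this public column has weight at least

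$$W+R\theta(\ell-1)/\ell^2\ \ge\ (W+d'\theta)/\alpha .$$

A hidden column containing at most $s$ of the first $s+R$ blocks has weight at most $W+d'\theta$.

Let the oracle return a heaviest public column when this is admissible, and a heaviest hidden column otherwise, with ties broken lexicographically. Each call is then simulated by $\binom{s+R}{s+1}$ tests on blocks. By Lemma 3, with $d'$ levels, only $o(N)$ hidden columns are revealed, with probability tending to 1.

By (b), each block outside these columns must be taken whole by a public column of the solution, or be covered by more than $\nu$ pieces. A solution with $X$ public columns therefore satisfies $X(s+R/\nu)\ge(1-o(1))d'N$. The worst-case ratio is thus at least

$$\frac{d'\nu}{s\nu+R}\ \ge\ \alpha\,(1-O(1/\ell))\ln(g/M)\ =\ \alpha\ln(d/s)-O_\alpha(\ln\ln d).\qquad■$$

We leave open the exact threshold for $b=(1,\dots,1)$ with the oracle (1). Theorems 2 to 4 place it between $\lambda_s$ and $\lambda_s+O_\alpha(1)$.

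## REFERENCES

1. V. Chvátal, A greedy heuristic for the set-covering problem, *Mathematics of Operations Research*, 1979, *4*, p. 233-235.
2. Y. Crama, J. van de Klundert, Approximation algorithms for integer covering problems via greedy column generation, *RAIRO Recherche opérationnelle*, 1994, *28*, p. 283-302.
3. M. Cygan, Ł. Kowalik, M. Wykurz, Exponential-time approximation of weighted set cover, *Information Processing Letters*, 2009, *109*, p. 957-961.
4. J. Diakonikolas, G. Kornowski, *Nearly-tight oracle complexity of packing and covering linear programs*, arXiv:2611.30805, 2026.
5. G. Dobson, Worst-case analysis of greedy heuristics for integer programming with nonnegative data, *Mathematics of Operations Research*, 1982, *7*, p. 515-531.
6. A. Dudeja, M. Grilnberger, *A weighted-to-unweighted reduction for matroid intersection*, arXiv:2602.15702, 2026.
7. R. Duh, M. Fürer, *Approximation of k-set cover by semi-local optimization*, In Proc. 29th ACM STOC, 1997, p. 256-264.
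8. Z. Dvořák, P. Ossona de Mendez, H. Wu, 1-subdivisions, the fractional chromatic number and the Hall ratio, *Combinatorica*, 2020, *40*, p. 759-774.
9. U. Feige, A threshold of ln n for approximating set cover, *Journal of the ACM*, 1998, *45*, p. 634-652.
10. L. Fleischer, Approximating fractional multicommodity flow independent of the number of commodities, *SIAM Journal on Discrete Mathematics*, 2000, *13*, p. 505-520.
11. M. Fürer, H. Yu, *Packing-based approximation algorithm for the k-set cover problem*, arXiv:1109.3418, 2011.
12. O. Goldschmidt, D. S. Hochbaum, G. Yu, A modified greedy heuristic for the set covering problem with improved worst case bound, *Information Processing Letters*, 1993, *48*, p. 305-310.
13. P. M. Jensen, B. Korte, Complexity of matroid property algorithms, *SIAM Journal on Computing*, 1982, *11*, p. 184-190.
14. D. S. Johnson, Approximation algorithms for combinatorial problems, *Journal of Computer and System Sciences*, 1974, *9*, p. 256-278.
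15. P. Klein, N. E. Young, *On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms*, arXiv:cs/0205046.
16. L. Lovász, On the ratio of optimal integral and fractional covers, *Discrete Mathematics*, 1975, *13*, p. 383-390.
17. N. Nisan, *The communication complexity of approximate set packing and covering*, In Proc. 29th ICALP, 2002, p. 868-875.
18. S. A. Plotkin, D. B. Shmoys, É. Tardos, Fast approximation algorithms for fractional packing and covering problems, *Mathematics of Operations Research*, 1995, *20*, p. 257-301.
19. H. U. Simon, On approximate solutions for combinatorial optimization problems, *SIAM Journal on Discrete Mathematics*, 1990, *3*, p. 294-310.
20. L. Trevisan, *Non-approximability results for optimization problems on bounded degree instances*, In Proc. 33rd ACM STOC, 2001, p. 453-461.
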